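# A SHORT PROOF AND A SHARP CORRECTION OF THE ERROR BOUND FOR CLUSTERED MATRIX APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Savas and Dhillon bounded the error of randomized clustered matrix approximation in the Frobenius and spectral norms, assuming that each test matrix has full rank on the leading right singular subspace of its block. Under the same assumptions we obtain the following: (1) the Frobenius norm bound has a short, self-contained proof from two matrix identities; (2) the spectral norm bound is false as published, already for a $6\times6$ matrix of zeros and ones; (3) the same proof gives the spectral norm bound with a factor $4/3$ on the squared error, and this factor is optimal; and (4) both published bounds hold unchanged if the bases are kept and a different core matrix is used. For Gaussian test matrices with oversampling at least two, we derive the corresponding expected error bounds. The only external result used is the Chevet–Gordon inequality, and only for the expected spectral error.

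**Key words.** clustered matrix approximation, low rank approximation, randomized algorithms, error bounds, Schur multipliers

**AMS subject classifications.** 15A60, 65F55, 68W20

## 1. Introduction.

### 1.1. Motivation.

Clustered matrix approximation [16] replaces a block partitioned matrix $A$ by

$$\hat A=\bar U\bar S\bar V^{\mathsf T},\qquad \bar S=\bar U^{\mathsf T}A\bar V,$$

where $\bar U$ and $\bar V$ are block diagonal and have orthonormal columns. In the randomized version, these bases come from sketches of the blocks that are designated as dense.

The main theorem of Savas and Dhillon [16, Thm. 3.4] bounds the squared error by a sum with one term for each block. A dense block contributes the usual error bound for the randomized range finder, and any other block contributes its squared norm. The theorem is stated for both the Frobenius and the spectral norm. Its proof compares two approximations of each dense block and then quotes the range finder bound from the literature.

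Our aim is a simpler proof that quotes nothing. In the Frobenius norm we reach this aim at full strength. In the spectral norm no proof of the published statement can exist, as a small example shows.

*Example* 1.1. Let $J$ be the $3\times3$ matrix of ones, and put

$$A=\begin{bmatrix}J&C\\0&J\end{bmatrix},\qquad C=\begin{bmatrix}0&1&1\\1&0&0\\1&0&0\end{bmatrix}.$$

Take the two diagonal blocks as dense, with target rank $1$ and oversampling $2$. These blocks have rank one and contribute nothing to the bound. Thus [16, Thm. 3.4] asserts that $\|A-\hat A\|_2\le\|C\|_2=\sqrt2$.

For every admissible choice of test matrices, each diagonal block of $\bar U$ and $\bar V$ spans the vector of ones. The only nonzero block of $A-\hat A$ is therefore $C-\frac19JCJ=C-\frac49J$. The unit vector $x=\frac12(\sqrt2,-1,-1)^{\mathsf T}$ satisfies $Cx=-\sqrt2\,x$ and $x^{\mathsf T}Jx>0$, so

$$\|A-\hat A\|_2\ge\sqrt2+\tfrac49\,x^{\mathsf T}Jx>\sqrt2 .$$

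The error depends neither on the test matrices nor on the use of power iterations. Hence the example also contradicts the spectral norm bounds in [16, Thm. 3.5, Cors. 3.6 and 3.7].

### 1.2. Contributions.

First, we give a single short argument for both norms (Theorem 3.1). It proves the Frobenius norm statement of [16, Thm. 3.4] exactly as published, and the spectral norm statement with a factor $4/3$. It also proves both published inequalities for a second approximation with the same bases. The argument needs no factorization of the sketched blocks and no external range finder bound.

Second, we derive the expected error bounds for Gaussian test matrices with oversampling at least two (Theorem 3.3), and the bounds for power iterations (Corollary 3.4). In the spectral norm the published bounds on the error are multiplied by $2/\sqrt3$. The required estimate for a Gaussian pseudoinverse is usually deduced from the eigenvalue density of a Wishart matrix. We obtain it, with the same constant, from moments of Gaussian vectors (Lemma 3.2).

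Third, we show that the overall factors $4/3$ and $2/\sqrt3$ cannot be lowered (Proposition 4.1).

### 1.3. Outline.

Section 2 proves the two norm inequalities that we need. Section 3 recalls the algorithm and proves the error bounds. Sharpness is treated in section 4, earlier work is discussed in section 5, and section 6 concludes.

### 1.4. Notation.

Matrices are real, except in one step of Lemma 2.1. We write $\operatorname{orth}(X)$ for a matrix whose columns are an orthonormal basis of $\operatorname{range}(X)$, and $X^\dagger$ for the pseudoinverse. Empty matrices have norm zero. A statement about $\|\cdot\|_*$ is made for both $*=F$ and $*=2$, and we set

$$\kappa_F=1,\qquad \kappa_2=2/\sqrt3 .$$

## 2. Preliminaries.

Both parts of the following lemma are known; see section 5 for credits.

LEMMA 2.1. (a) *If $M$ is partitioned into blocks $M_{ab}$, then $\|M\|_*^2\le\sum_{a,b}\|M_{ab}\|_*^2$.*

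(b) *If $P$ and $R$ are orthogonal projectors, then $\|M-PMR\|_*\le\kappa_*\|M\|_*$.*

*Proof.* (a) Equality holds in the Frobenius norm. For conformally partitioned unit vectors $x$ and $y$, the Cauchy–Schwarz inequality gives

$$y^{\mathsf T}Mx\le\sum_{a,b}\|M_{ab}\|_2\|y_a\|_2\|x_b\|_2\le\Big(\sum_{a,b}\|M_{ab}\|_2^2\Big)^{1/2}.$$

(b) In orthonormal bases adapted to $P$ and $R$, we have

$$M=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix},\qquad M-PMR=\begin{bmatrix}0&M_{12}\\M_{21}&M_{22}\end{bmatrix}.$$

This settles the Frobenius norm. For the spectral norm let $\omega=\exp(\mathrm i\pi/3)$ and

$$X=\begin{bmatrix}\omega^2I&0\\0&\omega I\end{bmatrix}M\begin{bmatrix}\omega I&0\\0&I\end{bmatrix}=\begin{bmatrix}-M_{11}&\omega^2M_{12}\\ \omega^2M_{21}&\omega M_{22}\end{bmatrix}.$$

The outer factors are unitary, so $\|X\|_2=\|M\|_2$. The entrywise imaginary part $(X-\overline X)/(2\mathrm i)$ has norm at most $\|X\|_2$, and it equals $\frac{\sqrt3}{2}(M-PMR)$. ∎

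## 3. Randomized clustered matrix approximation.

### 3.1. Algorithm.

Let $A$ be partitioned into $r\times c$ blocks $A_{ij}\in\mathbb R^{m_i\times n_j}$. Let $\mathcal S$ be a set of index pairs that meets every block row and every block column, and let $\mathcal T$ be its complement. The blocks indexed by $\mathcal S$ are called dense, although no property of their entries is used.

Each $(i,j)\in\mathcal S$ has a target rank $k_{ij}\ge1$, an oversampling parameter $p_{ij}\ge 0$ with $k_{ij}+p_{ij}\le\min(m_i,n_j)$, and a test matrix $\Omega^{(ij)}\in\mathbb R^{n_j\times(k_{ij}+p_{ij})}$. Once these are chosen, [16, Alg. 4] proceeds as follows.

**Algorithm 1** Randomized clustered approximation [16], with power parameter $q\ge0$.

1. For $(i,j)\in\mathcal S$, form $Y_{ij}=(A_{ij}A_{ij}^{\mathsf T})^qA_{ij}\Omega^{(ij)}$, $Q_{ij}=\operatorname{orth}(Y_{ij})$, and $Z_{ij}=A_{ij}^{\mathsf T}Q_{ij}$.
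2. Let $U_i$ be an orthonormal basis for the span of the columns of all $Q_{ij}$ in block row $i$. Let $V_j$ be one for the span of the columns of all $Z_{ij}$ in block column $j$.
3. With $\bar U=\operatorname{diag}(U_1,\dots,U_r)$ and $\bar V=\operatorname{diag}(V_1,\dots,V_c)$, return $\hat A=\bar U(\bar U^{\mathsf T}A\bar V)\bar V^{\mathsf T}$.

Thus $\hat A=PAR$, where $P=\bar U\bar U^{\mathsf T}$ and $R=\bar V\bar V^{\mathsf T}$. We also use the matrix $\tilde A$ with blocks

$$\tilde A_{ij}=Q_{ij}Z_{ij}^{\mathsf T}\quad\text{for }(i,j)\in\mathcal S,\qquad \tilde A_{ij}=0\quad\text{for }(i,j)\in\mathcal T.$$

By step 2, $U_iU_i^{\mathsf T}Q_{ij}=Q_{ij}$ and $V_jV_j^{\mathsf T}Z_{ij}=Z_{ij}$. Therefore

$$P\tilde AR=\tilde A.\tag{3.1}$$

In particular, $\tilde A$ is itself a clustered approximation with bases $\bar U$ and $\bar V$. Its core matrix is $\bar U^{\mathsf T}\tilde A\bar V$.

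### 3.2. Analysis and error bounds.

Write a full singular value decomposition of a dense block $B=A_{ij}$ as

$$B=L_1\Sigma_1W_1^{\mathsf T}+L_2\Sigma_2W_2^{\mathsf T},$$

where $[L_1\ L_2]$ and $[W_1\ W_2]$ are orthogonal and $\Sigma_1$ holds the $k_{ij}$ largest singular values. Put $\Omega_1=W_1^{\mathsf T}\Omega^{(ij)}$ and $\Omega_2=W_2^{\mathsf T}\Omega^{(ij)}$. These matrices carry a superscript $(ij)$ when several blocks occur together. The right-hand side in [16, Thm. 3.4] is

$$\beta_*^2=\sum_{(i,j)\in\mathcal S}\Big(\|\Sigma_2^{(ij)}\Omega_2^{(ij)}(\Omega_1^{(ij)})^\dagger\|_*^2+\|\Sigma_2^{(ij)}\|_*^2\Big)+\sum_{(i,j)\in\mathcal T}\|A_{ij}\|_*^2 .$$

THEOREM 3.1. *In the setting of section 3.1, let $q=0$ and suppose that every $\Omega_1^{(ij)}$ has full row rank. Then*

$$\|A-\hat A\|_F^2\le\beta_F^2,\qquad \|A-\hat A\|_2^2\le\tfrac43\,\beta_2^2,\qquad \|A-\tilde A\|_*^2\le\beta_*^2 .$$

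*Proof.* Let $\Delta=A-\tilde A$. By (3.1),

$$A-\hat A=\Delta-P\Delta R.\tag{3.2}$$

For a dense block $B=A_{ij}$ we have $\Delta_{ij}=NB$, where $N=I-Q_{ij}Q_{ij}^{\mathsf T}$. Since $NY_{ij}=0$ and $\Omega_1\Omega_1^\dagger=I$,

$$0=NY_{ij}\Omega_1^\dagger=NL_1\Sigma_1+NL_2\Sigma_2\Omega_2\Omega_1^\dagger,$$

and hence

$$\Delta_{ij}[W_1\ \ W_2]=[NL_1\Sigma_1\ \ \ NL_2\Sigma_2]=NL_2\,[-\Sigma_2\Omega_2\Omega_1^\dagger\ \ \ \Sigma_2].\tag{3.3}$$

All three claims are contained in the chain

$$\kappa_*^{-2}\|A-\hat A\|_*^2\ \le\ \|\Delta\|_*^2\ \le\ \sum_{i,j}\|\Delta_{ij}\|_*^2\ \le\ \beta_*^2,\tag{3.4}$$

whose steps are justified as follows.

1. The first inequality is (3.2) with Lemma 2.1(b).
2. The second is Lemma 2.1(a).
3. For the third, $\Delta_{ij}=A_{ij}$ on $\mathcal T$. On $\mathcal S$, apply Lemma 2.1(a) to (3.3), noting that $[W_1\ W_2]$ is orthogonal and $\|NL_2\|_2\le1$. ∎

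This completes the proof of the main theorem. To pass to expected errors we need two moments of a Gaussian pseudoinverse. A standard Gaussian matrix or vector has independent $\mathcal N(0,1)$ entries.

LEMMA 3.2. *Let $G$ be a $k\times(k+p)$ standard Gaussian matrix with $k\ge1$ and $p\ge2$. Then*

$$\mathbb E\|G^\dagger\|_F^2=\frac{k}{p-1},\qquad \big(\mathbb E\|G^\dagger\|_2^p\big)^{1/p}\le\frac{\mathsf e\sqrt{k+p}}{p}.$$

*Proof.* Let $\mu_s$ be the $s$th absolute moment of $\mathcal N(0,1)$, so that $\mu_{s+2}=(s+1)\mu_s$.

Almost surely $GG^\dagger=I$. The vector $G^\dagger e_1$ then lies in the row space of $G$, is orthogonal to rows $2,\dots,k$, and has inner product one with row $1$. Its length is therefore $1/\chi$, where $\chi$ is the distance from row $1$ to the span of the other rows. That span has codimension $p+1$, so $\chi$ has density proportional to $t^p\exp(-t^2/2)$ on $t>0$. By rotation invariance, every fixed unit vector $u$ satisfies

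$$\mathbb E\|G^\dagger u\|_2^s=\mu_{p-s}/\mu_p,\qquad 0\le s\le p.\tag{3.5}$$

Taking $s=2$ and summing over $u=e_1,\dots,e_k$ proves the first claim.

Now let $g\in\mathbb R^k$ be standard Gaussian and independent of $G$, and let $v$ be a leading right singular vector of $G^\dagger$. Then $\|G^\dagger\|_2\,|v^{\mathsf T}g|\le\|G^\dagger g\|_2$. Take $p$th moments, conditioning on $G$ on the left and on $g$ on the right. With (3.5) for $s=p$, this gives

$$\mu_p\,\mathbb E\|G^\dagger\|_2^p\le\mathbb E\|g\|_2^p/\mu_p .$$

The second claim now follows from two scalar estimates.

1. We have $\mathbb E\|g\|_2^p\le(k+p)^{p/2}$. Indeed, its square is at most $\mathbb E\|g\|_2^{2p}=k(k+2)\cdots(k+2p-2)$, and these $p$ factors have arithmetic mean $k+p-1$.
2. We have $\mu_s\ge(s/\mathsf e)^{s/2}=\exp\big(\frac12\int_0^s\ln t\,dt\big)$ for all integers $s\ge0$. This holds for $\mu_0=1$ and $\mu_1=\sqrt{2/\pi}$. It passes from $s$ to $s+2$ because $\frac12\int_s^{s+2}\ln t\,dt\le\ln(s+1)$ by concavity. ∎

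Our one external result is the Chevet–Gordon inequality [9], in the form given in [10, Prop. 10.1]. For fixed matrices $X$, $X'$ and a standard Gaussian matrix $G$ of matching size, it states that

$$\mathbb E\|XGX'\|_2\le\|X\|_2\|X'\|_F+\|X\|_F\|X'\|_2 .\tag{3.6}$$

For $(i,j)\in\mathcal S$ and a matrix $X$, abbreviate

$$\delta_{ij}(X)=\Big(1+\sqrt{\tfrac{k_{ij}}{p_{ij}-1}}\Big)\|X\|_2+\frac{\mathsf e\sqrt{k_{ij}+p_{ij}}}{p_{ij}}\|X\|_F .$$

THEOREM 3.3. *In the setting of section 3.1, let $q=0$, and let every $\Omega^{(ij)}$ be standard Gaussian with $p_{ij}\ge2$. Then*

$$\mathbb E\|A-\hat A\|_F\le\Bigg(\sum_{(i,j)\in\mathcal S}\Big(1+\frac{k_{ij}}{p_{ij}-1}\Big)\|\Sigma_2^{(ij)}\|_F^2+\sum_{(i,j)\in\mathcal T}\|A_{ij}\|_F^2\Bigg)^{1/2},$$

$$\mathbb E\|A-\hat A\|_2\le\frac2{\sqrt3}\Bigg(\sum_{(i,j)\in\mathcal S}\delta_{ij}(\Sigma_2^{(ij)})+\sum_{(i,j)\in\mathcal T}\|A_{ij}\|_2\Bigg).$$

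*Both bounds also hold for $\tilde A$, the second without the factor $2/\sqrt3$.*

*Proof.* Fix a dense block, and write $k=k_{ij}$ and $p=p_{ij}$. The matrices $\Omega_1$ and $\Omega_2$ are independent and standard Gaussian, and $\Omega_1$ has full row rank almost surely. Condition on $\Omega_1$. Expanding the square in the Frobenius norm, and using (3.6) in the spectral norm, we obtain from Lemma 3.2 and Jensen's inequality that

$$\mathbb E\|\Sigma_2\Omega_2\Omega_1^\dagger\|_F^2=\|\Sigma_2\|_F^2\;\mathbb E\|\Omega_1^\dagger\|_F^2=\frac k{p-1}\|\Sigma_2\|_F^2,$$

$$\|\Sigma_2\|_2+\mathbb E\|\Sigma_2\Omega_2\Omega_1^\dagger\|_2\le\delta_{ij}(\Sigma_2).\tag{3.7}$$

Insert these in Theorem 3.1. In the Frobenius norm use $\mathbb E\beta_F\le(\mathbb E\beta_F^2)^{1/2}$. In the spectral norm, bound $\beta_2$ by the sum of the norms whose squares make up $\beta_2^2$. ∎

It remains to allow power iterations. Below, $\Sigma_2^t$ denotes the rectangular diagonal matrix $\Sigma_2$ with its entries raised to the power $t$.

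COROLLARY 3.4. *Theorems 3.1 and 3.3 remain true for every integer $q\ge1$. Moreover, with $t=2q+1$, the rank hypothesis of Theorem 3.1 gives*

$$\|A-\hat A\|_2^2\le\frac43\Bigg(\sum_{(i,j)\in\mathcal S}\Big(1+\|\Omega_2^{(ij)}(\Omega_1^{(ij)})^\dagger\|_2^2\Big)^{1/t}\|\Sigma_2^{(ij)}\|_2^2+\sum_{(i,j)\in\mathcal T}\|A_{ij}\|_2^2\Bigg),$$

*and the Gaussian hypothesis of Theorem 3.3 gives*

$$\mathbb E\|A-\hat A\|_2\le\frac2{\sqrt3}\Bigg(\sum_{(i,j)\in\mathcal S}\Big[\delta_{ij}\big((\Sigma_2^{(ij)})^t\big)\Big]^{1/t}+\sum_{(i,j)\in\mathcal T}\|A_{ij}\|_2\Bigg).$$

*For $\tilde A$ the leading factors may be omitted.*

*Proof.* The first two steps of (3.4) do not involve $q$, so it suffices to estimate $\Delta_{ij}=NB$ for a dense block. The matrix $B_q=(BB^{\mathsf T})^qB$ has the singular vectors of $B$, with singular values raised to the power $t$. Since $Y_{ij}=B_q\Omega^{(ij)}$, identity (3.3) applies to $B_q$:

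$$NB_q[W_1\ \ W_2]=[NL_1\Sigma_1^t\ \ \ NL_2\Sigma_2^t]=NL_2\,[-\Sigma_2^t\Omega_2\Omega_1^\dagger\ \ \ \Sigma_2^t].\tag{3.8}$$

If $\Sigma_2=0$, then $NL_1\Sigma_1^t=0$, and so $NB=0$. Otherwise $\Sigma_1$ is invertible and

$$NL_1\Sigma_1=-NL_2(\Sigma_2\Sigma_2^{\mathsf T})^q\,(\Sigma_2\Omega_2\Omega_1^\dagger)\,\Sigma_1^{-2q}.$$

As $\|\Sigma_2\|_2\|\Sigma_1^{-1}\|_2\le1$, this matrix has norm at most $\|\Sigma_2\Omega_2\Omega_1^\dagger\|_*$. The third step of (3.4) thus survives, and with it both theorems.

Next, for a unit vector $x\in\operatorname{range}(N)$, Jensen's inequality in an eigenbasis of $BB^{\mathsf T}$ gives

$$(x^{\mathsf T}BB^{\mathsf T}x)^t\le x^{\mathsf T}(BB^{\mathsf T})^tx=x^{\mathsf T}B_qB_q^{\mathsf T}x .$$

Hence $\|NB\|_2\le\|NB_q\|_2^{1/t}$. By (3.8),

$$\|NB_q\|_2^2\le\big(1+\|\Omega_2\Omega_1^\dagger\|_2^2\big)\|\Sigma_2\|_2^{2t},$$

which proves the first bound. In the Gaussian case, (3.8) and (3.7), applied with $\Sigma_2^t$, give $\mathbb E\|NB_q\|_2\le\delta_{ij}(\Sigma_2^t)$. The second bound follows from the concavity of $z\mapsto z^{1/t}$ and from $\|\Delta\|_2\le\sum_{i,j}\|\Delta_{ij}\|_2$. ∎

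## 4. Examples and discussion.

### 4.1. Sharpness of the constant.

The sketches in Example 1.1 are rank deficient. The next construction shows that this is not the cause of the failure.

PROPOSITION 4.1. *Fix $k\ge1$, $p\ge2$, and $q\ge0$. The leading factors $4/3$ and $2/\sqrt3$ in the spectral norm bounds for $\hat A$ in section 3.2 cannot be decreased. This is so even for $2\times2$ block matrices with $\mathcal S=\{(1,1),(2,2)\}$, $k_{ii}=k$, $p_{ii}=p$, and sketches of full column rank.*

*Proof.* Let $\ell=k+p$ and $0<\varepsilon<1$. Put

$$K=\frac1{\sqrt3}\begin{bmatrix}-1&\sqrt2\\ \sqrt2&1\end{bmatrix},\qquad K_0=\frac1{\sqrt3}\begin{bmatrix}0&\sqrt2\\ \sqrt2&1\end{bmatrix}.$$

The matrix $K$ is orthogonal, while $K_0$ has eigenvalues $2/\sqrt3$ and $-1/\sqrt3$. With blocks of order $\ell+1$, define

$$D=\operatorname{diag}(I_k,\varepsilon I_p,0),\qquad H=\operatorname{diag}(0_{\ell-1},K),\qquad A=\begin{bmatrix}D&H\\0&D\end{bmatrix}.$$

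Take test matrices whose first $\ell$ rows are linearly independent, as Gaussian ones are almost surely. Both sketches then have full column rank, and each of $U_1,U_2,V_1,V_2$ spans $e_1,\dots,e_\ell$.

The only nonzero block of $A-\hat A$ is $\operatorname{diag}(0_{\ell-1},K_0)$, so $\|A-\hat A\|_2=2/\sqrt3$ for every $\varepsilon$. On the other hand, $\Omega_1$ and $\Omega_2$ do not depend on $\varepsilon$, and $\Sigma_2=\operatorname{diag}(\varepsilon I_p,0)$. As $\varepsilon\to0$, each sum over $\mathcal S$ tends to zero, while each sum over $\mathcal T$ equals one. ∎

### 4.2. The role of the dense blocks.

In Theorem 3.1 the factor $4/3$ cannot be confined to the sum over $\mathcal T$. With $D$ and $H$ as above, take blocks of order $2\ell+1$,

$$A_{11}=A_{22}=\operatorname{diag}(D,0_\ell),\qquad A_{12}=\operatorname{diag}(H,2I_k,I_p),\qquad A_{21}=0,$$

and let $\mathcal T=\{(2,1)\}$. Use the first $\ell$ columns of the identity as test matrix for the diagonal blocks, and the last $\ell$ columns for $A_{12}$.

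Then $\Omega_2\Omega_1^\dagger=0$ for each dense block, so $\beta_2^2=1+2\varepsilon^2$, with no contribution from $\mathcal T$. Both $U_1$ and $V_2$ span all coordinate vectors except $e_{\ell+1}$. The residual is again $K_0$ bordered by zeros, and $\|A-\hat A\|_2^2=4/3$. We have not determined whether the factor is needed on the sum over $\mathcal S$ in Theorem 3.3.

These examples locate the gap in the published proof. The inequalities (3.19) and (3.21) of [16] both treat $U_iU_i^{\mathsf T}A_{ij}V_jV_j^{\mathsf T}$ as a best approximation to $A_{ij}$ with the given bases. It is one in the Frobenius norm, but need not be in the spectral norm. The present example violates the first of these inequalities, and Example 1.1 violates the second.

## 5. Related work.

The algorithm and the form of all the bounds are due to Savas and Dhillon [16], who extended their earlier method for graphs [15]. The blocks $\tilde A_{ij}$ for $(i,j)\in\mathcal S$ already occur in their proof. Assembling them into one matrix lets the identity (3.2) replace the separate comparisons for dense and sparse blocks. It also isolates the one step at which the two norms differ.

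The bound for a single block goes back to Boutsidis, Mahoney, and Drineas [4] and to Halko, Martinsson, and Tropp [10, Thm. 9.1]; see [7] for a recent account. The shortest earlier proof known to us is that of Boutsidis, Drineas, and Magdon-Ismail [3, Lem. 3.1]. It constructs a rank-$k$ competitor in the range of the sketch, and then uses optimality and a matrix Pythagorean inequality. The cancellation $\Omega_1\Omega_1^\dagger=I$ in (3.3) is theirs, and Lemma 2.1(a) is a form of that Pythagorean inequality. We apply the cancellation directly to $NY_{ij}=0$, which gives the residual exactly and needs no competitor. For power iterations, the inequality $\|NB\|_2\le\|NB_q\|_2^{1/t}$ is from [10, Thm. 9.2], and the estimate through the singular value ratio appears in Saibaba [13].

The constant in Lemma 2.1(b) is the norm of triangular truncation on $2\times2$ matrices. It is known from the theory of Schur multipliers; see Angelos, Cowen, and Narayan [1], Livshits [12], and Levene [11, Prop. 5.1]. Expressing a truncation as an average of products with diagonal unitary matrices is also an established technique, described by Bhatia [2].

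The estimates for $\mathbb E\|G^\dagger\|_F^2$ and $\mathbb E\|G^\dagger\|_2$ given by Lemma 3.2 are those of [10, Prop. 10.2]. There they are derived from the mean of an inverse Wishart matrix and a tail bound of Chen and Dongarra [6]. The idea of testing an inverse on a random vector, together with the distance interpretation of its columns, is taken from Sankar, Spielman, and Teng [14]. Bürgisser and Cucker [5] study the rectangular case. Our only addition is that the $p$th moment yields the constant of [10] directly. The passage from these moments to Theorem 3.3 follows [10, Thms. 10.5 and 10.6]. Epperly and Webber [8] have recently sharpened the expected Frobenius norm bound for a single block.

## 6. Conclusions.

Under the full rank hypothesis of Savas and Dhillon, the error bound for randomized clustered matrix approximation follows from the identities (3.2) and (3.3) and one elementary lemma on norms. In the Frobenius norm this proves their theorem at full strength. In the spectral norm their statement is false, and the same argument proves it with the optimal factor $4/3$ on the squared error. The loss comes entirely from the least squares core matrix: with the same bases, the approximation $\tilde A$ satisfies the published bounds in both norms.

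## REFERENCES

[1] J. R. Angelos, C. C. Cowen, and S. K. Narayan, *Triangular truncation and finding the norm of a Hadamard multiplier*, Linear Algebra Appl., 170 (1992), pp. 117–135.

[2] R. Bhatia, *Pinching, trimming, truncating, and averaging of matrices*, Amer. Math. Monthly, 107 (2000), pp. 602–608.

[3] C. Boutsidis, P. Drineas, and M. Magdon-Ismail, *Near-optimal column-based matrix reconstruction*, SIAM J. Comput., 43 (2014), pp. 687–717. Numbering as in arXiv:1103.0995.

[4] C. Boutsidis, M. W. Mahoney, and P. Drineas, *An improved approximation algorithm for the column subset selection problem*, in Proceedings of the Twentieth Annual ACM-SIAM Symposium on Discrete Algorithms, SIAM, Philadelphia, 2009, pp. 968–977.

[5] P. Bürgisser and F. Cucker, *Smoothed analysis of Moore–Penrose inversion*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2769–2783.

[6] Z. Chen and J. J. Dongarra, *Condition numbers of Gaussian random matrices*, SIAM J. Matrix Anal. Appl., 27 (2005), pp. 603–620.

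[7] E. N. Epperly, D. Kressner, and Y. Nakatsukasa, *Randomized algorithms in numerical linear algebra for scientific computing*, preprint, arXiv:2610.38157, 2026.

[8] E. N. Epperly and R. J. Webber, *Sharp analysis of sketched least squares and randomized low-rank approximation*, preprint, arXiv:2605.19096, 2026.

[9] Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel J. Math., 50 (1985), pp. 265–289.

[10] N. Halko, P. G. Martinsson, and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011), pp. 217–288.

[11] R. H. Levene, *Norms of idempotent Schur multipliers*, New York J. Math., 20 (2014), pp. 325–352.

[12] L. Livshits, *A note on 0–1 Schur multipliers*, Linear Algebra Appl., 222 (1995), pp. 15–22.

[13] A. K. Saibaba, *Randomized subspace iteration: Analysis of canonical angles and unitarily invariant norms*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 23–48.

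[14] A. Sankar, D. A. Spielman, and S.-H. Teng, *Smoothed analysis of the condition numbers and growth factors of matrices*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 446–476.

[15] B. Savas and I. S. Dhillon, *Clustered low rank approximation of graphs in information science applications*, in Proceedings of the 11th SIAM International Conference on Data Mining, SIAM, Philadelphia, 2011, pp. 164–175.

[16] B. Savas and I. S. Dhillon, *Clustered matrix approximation*, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 1531–1555.
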